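# On lifting facets of cutset polyhedra: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the cutset lifting theorem of Raack, Koster, Orlowski and Wessäly. The theorem says that if both shores of a network cut induce (strongly) connected subgraphs, then every facet-defining inequality of the cutset polyhedron is facet-defining for the capacitated network design polyhedron. Our proof consists of one routing step and the rank–nullity theorem, and it treats directed, bidirected and undirected link capacities at once. Under the same connectivity assumption, it shows that lifting preserves the codimension of every non-empty face of the cutset polyhedron.

**Keywords:** capacitated network design, cutset polyhedra, facets, lifting, projection

## 1 Introduction

In capacitated network design, one installs integer numbers of capacity modules on the links of a network so that given commodities can be routed simultaneously, with fractional flows allowed. Many useful cutting planes for this problem involve only the links of one cut. They are found by contracting each shore of the cut to a node and studying the resulting two-node problem, whose convex hull is called a cutset polyhedron.

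The cutset lifting theorem of Raack, Koster, Orlowski and Wessäly [9, Theorem 3.4] justifies this approach: facets of the cutset polyhedron remain facets for the whole network, provided that both shores induce (strongly) connected subgraphs. The proof in [9], the simplest known to us, takes a facet containing the lifted face and determines its coefficients with the help of spanning trees and cycles. It is written for edges with two antiparallel arcs. For the directed model, and for the details of an extension lemma, it refers to the report [10].

This paper contributes the following.

- We prove the full theorem, including the extension lemma, by one argument for all three link capacity models. No coefficients are computed, and no spanning trees or cycles are used. The idea is to extend a solution on the cut to a solution with slack in every inequality inside the shores. The rest is linear algebra.
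- Under the same connectivity assumption, the argument shows that a non-empty face and its lifting have equal codimension. In particular, the converse of the theorem holds for inequalities that are valid for the cutset polyhedron.

Section 2 defines the polyhedra and reviews earlier work. Section 3 contains the lemma and the theorem with their proofs, and Section 4 concludes. Appendix A records that the proof also covers several modules and partitions into (strongly) connected parts, when parallel links are kept.

## 2 Network design polyhedra

We use the models of [9]. In the DIRECTED model the network is a strongly connected digraph $G=(V,A)$, and its set of *links* is $L:=A$. In the BIDIRECTED and UNDIRECTED models it is a connected graph $H=(V,E)$ with links $L:=E$. In these two models, $G=(V,A)$ denotes the digraph with two opposite arcs $e^+,e^-$ for each edge $e$. Parallel links are permitted.

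For $W\subseteq V$, the induced subgraph $H[W]$ is connected exactly when $G[W]$ is strongly connected. We can therefore state all connectivity assumptions in terms of $G$.

Let $c$ be a positive integer, the capacity of a module, and let $K$ be a finite set of commodities. Commodity $k$ has a demand vector $d^k\in\mathbb Z^V$ whose entries sum to zero. The variable $f_a^k$ is the flow of commodity $k$ on arc $a$, and $x_\ell$ is the number of modules on link $\ell$. Writing $\delta^+(v)$ and $\delta^-(v)$ for the arcs leaving and entering $v$, the constraints are flow conservation,

$$\sum_{a\in\delta^+(v)} f_a^k-\sum_{a\in\delta^-(v)} f_a^k=d_v^k\qquad\forall v\in V,\ k\in K, \tag{1}$$

and, depending on the model, one of the following families of capacity constraints:

$$\sum_{k\in K} f_a^k\le c\,x_a\qquad\forall a\in A\qquad(\text{DIRECTED}), \tag{2a}$$

$$\sum_{k\in K} f_{e^+}^k\le c\,x_e\ \text{ and }\ \sum_{k\in K} f_{e^-}^k\le c\,x_e\qquad\forall e\in E\qquad(\text{BIDIRECTED}), \tag{2b}$$

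$$\sum_{k\in K}\big(f_{e^+}^k+f_{e^-}^k\big)\le c\,x_e\qquad\forall e\in E\qquad(\text{UNDIRECTED}). \tag{2c}$$

Fix any one of the three models, and let (2) denote its capacity constraints. The feasible set and the *network design polyhedron* are

$$X:=\{(f,x)\in\mathbb R_+^{A\times K}\times\mathbb Z_+^L:\ (f,x)\text{ satisfies (1) and (2)}\},\qquad \mathcal{ND}:=\operatorname{conv}X.$$

For a non-empty set $Z$, let $D(Z)$ be the linear span of all differences of points of $Z$, so that $\dim Z=\dim D(Z)$. A *facet* of a polyhedron $P$ is a non-empty face of dimension $\dim P-1$.

**Literature overview** Magnanti et al. [7] and Bienstock and Günlük [5] proved that particular cut-based inequalities define facets, in undirected and bidirected models respectively. Atamtürk [2] studied directed cutset polyhedra in their own right. Agarwal [1] proved a lifting theorem for partitions into connected parts, for inequalities in the capacity variables only; see also Hamid and Agarwal [6] and the survey by Atamtürk and Günlük [3]. The theorem for arbitrary cut-based facets, including those with flow variables, is due to Raack et al. [9, 10]. Raack's thesis [8] continues the study of cut-based inequalities. All our comparisons refer to the proof printed in [9].

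We take two ideas from [9]. The first is that a solution on the cut extends to the network by routing inside the shores and installing enough capacity [9, Lemma 3.3]. The second is that changing flows and capacities inside the shores keeps a point on the lifted face. Comparing the dimensions of a polyhedron and its projection is also a standard technique; Balas and Oosten [4] study it in general. None of these results is assumed below.

## 3 Cutset polyhedra

Fix $\emptyset\ne S\subsetneq V$. The sets $S$ and $V\setminus S$ are the *shores* of the cut. An arc or link is *inner* if both of its ends lie in the same shore, and its variables are then called inner as well. The remaining arcs and links form the sets $A_S$ and $L_S$.

**Definition 3.1.** Contract each shore $W$ to one node with demands $\sum_{v\in W}d_v^k$, delete the inner links, and keep all links of $L_S$ as distinct links. Let $X_S$ be the feasible set of this two-node instance. The *cutset polyhedron* is $\mathcal{CS}_S:=\operatorname{conv}X_S$.

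Let $\rho$ be the linear map that deletes all inner coordinates. When (1) is summed over a shore, the inner flows cancel, and what remains is flow conservation at the contracted node. The constraints on cut links are the same in both instances. Hence $\rho(X)\subseteq X_S$. The next lemma gives the reverse inclusion, with slack on all inner links.

**Lemma 3.2.** *Let $G[S]$ and $G[V\setminus S]$ be strongly connected. For every $q\in X_S$ there is a point $p\in X$ with $\rho(p)=q$ whose inner flows are all positive and whose inner capacity constraints all hold strictly.*

*Proof.* Copy $q$ on the cut, and put one unit of every commodity on every inner arc. Fix a commodity $k$ and a shore $W$. For $v\in W$, let $b_v$ be $d_v^k$ minus the current net outflow of $k$ at $v$. Since inner flows cancel and $q$ satisfies flow conservation at the contracted node, $\sum_{v\in W}b_v=0$.

Choose $r\in W$. For each $v\in W\setminus\{r\}$, send $|b_v|$ additional units of $k$ along a directed path in $G[W]$, from $v$ to $r$ if $b_v>0$ and from $r$ to $v$ if $b_v<0$. This establishes (1) at every $v\in W\setminus\{r\}$. It also establishes (1) at $r$, because the $b_v$ sum to zero.

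Do this for all commodities and both shores. Then give each inner link so many modules that its capacity constraints hold strictly. $\square$

We can now prove the lifting theorem. The "if" direction of its last sentence is Theorem 3.4 of [9].

**Theorem 3.3** (Cutset lifting theorem). *In any of the three models, let $G[S]$ and $G[V\setminus S]$ be strongly connected. Let*

$$\sum_{a\in A_S}\sum_{k\in K}\gamma_a^k f_a^k+\sum_{\ell\in L_S}\beta_\ell x_\ell\ \ge\ \pi \tag{3}$$

*be valid for $\mathcal{CS}_S$ and define a non-empty face $F_S$ of it. Then (3) is valid for $\mathcal{ND}$ and defines a non-empty face $F$ with*

$$\dim\mathcal{ND}-\dim F=\dim\mathcal{CS}_S-\dim F_S. \tag{4}$$

*In particular, $F$ is a facet of $\mathcal{ND}$ if and only if $F_S$ is a facet of $\mathcal{CS}_S$.*

*Proof.* By Lemma 3.2 we have $\rho(X)=X_S$, and so $\rho(\mathcal{ND})=\mathcal{CS}_S$. Since (3) has no inner variables, it is valid for $\mathcal{ND}$, and $\rho(F)=F_S$. Thus $\rho$ induces surjective linear maps

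$$D(\mathcal{ND})\to D(\mathcal{CS}_S)\qquad\text{and}\qquad D(F)\to D(F_S).$$

By the rank–nullity theorem, (4) follows if these maps have the same kernel. As $D(F)\subseteq D(\mathcal{ND})$, it suffices to show that every $(g,y)\in D(\mathcal{ND})$ that vanishes on the cut lies in $D(F)$. Note that $g$ satisfies (1) with right-hand side zero, since all points of $\mathcal{ND}$ satisfy (1).

Being a non-empty face of $\operatorname{conv}X_S$, the set $F_S$ contains a point $q\in X_S$. Let $p=(f,x)$ be its extension from Lemma 3.2. For small $\varepsilon>0$, the point $(f+\varepsilon g,\,x)$ lies in $X$: it satisfies (1), it agrees with $p$ on the cut, and the inner flow bounds and capacity constraints have slack at $p$. The point $(f,\,x+u_\ell)$ also lies in $X$, where $u_\ell$ is the unit vector of any inner link $\ell$.

These points and $p$ all restrict to $q$, so they lie in $F$. Hence $D(F)$ contains $(g,0)$ and $(0,u_\ell)$ for every inner link $\ell$. Since $y$ is a linear combination of these $u_\ell$, it contains $(g,y)$. $\square$

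**Remark 3.4.** The proof in [9] chooses a facet containing $F$ and eliminates its inner coefficients in four steps. It shows that the capacity coefficients vanish, shows that antiparallel arcs have opposite coefficients, normalizes the inequality on spanning trees of the shores, and sends flow around fundamental cycles. It then transfers the resulting inequality back to $\mathcal{CS}_S$.

The slack in Lemma 3.2 makes this elimination unnecessary. From the single point $p$ we can move along *any* inner circulation $g$, so we never need a generating set for these circulations. Antiparallel arcs play no role either, which is why the DIRECTED model needs no separate treatment.

## 4 Concluding remarks

The cutset lifting theorem comes down to one fact: when both shores are (strongly) connected, restriction to the cut is onto, and it lowers the dimensions of the network design polyhedron and of the lifted face by the same amount. Neither dimension has to be computed. Connectivity enters only through the choice of paths in Lemma 3.2.

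The proof also uses little about the capacity constraints. Each of them involves the variables of a single link, remains satisfied when modules are added, and can be made strict by adding enough modules. The argument therefore does not cover upper bounds on the number of modules on inner links.

## A Lifting for multiple modules and node partitions

It is noted in [9] that the lifting theorem extends to several modules. Our proof covers this case and also allows more than two shores. We include the statement for convenience and claim no priority for it.

Let $M$ be a finite non-empty set of modules with positive integer capacities $c^m$. Replace each right-hand side $c\,x_\ell$ in (2) by $\sum_{m\in M}c^m x_\ell^m$, with $x_\ell^m\in\mathbb Z_+$, and define $\mathcal{ND}$ accordingly. Given a partition $\mathcal P$ of $V$, contract each part as in Definition 3.1, keeping parallel links distinct. Let $\mathcal{ND}_{\mathcal P}$ be the network design polyhedron of the contracted instance.

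**Proposition A.1.** *In any of the three models, let $G[W]$ be strongly connected for every $W\in\mathcal P$. An inequality that is valid for $\mathcal{ND}_{\mathcal P}$ and defines a non-empty face of it is valid for $\mathcal{ND}$ and defines a non-empty face of the same codimension.*

*Proof.* Call a link inner if both of its ends lie in the same part. Summing (1) over each part shows that $\rho$ maps feasible points to feasible points of the contracted instance. The proof of Lemma 3.2 treats one shore at a time, so it applies to the parts of $\mathcal P$, and its last step can use any one module type. The proof of Theorem 3.3 then applies with $\mathcal{ND}_{\mathcal P}$ in place of $\mathcal{CS}_S$, and with $u_\ell$ replaced by the unit vectors of all inner variables $x_\ell^m$. $\square$
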